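# Instance-optimal Model Order Selection for High-dimensional Gaussian Mixtures via Adaptive Fourier Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many samples are needed to find the model order of each individual Gaussian mixture with known covariance. For $K$ components in dimension $D$, with separation $\Delta$ and minimal weight $w_{\min}$, the worst case is known to cost $w_{\min}^{-2}(D\Delta^{-4}+\Delta^{-(4K-4)})$ samples. We replace this bound by a variational formula in the means and weights. One Fourier algorithm attains the formula for all mixtures simultaneously. A matching lower bound holds even for tests that know the mixture up to a rigid motion. The constants depend only on prior bounds for the order, the radius and the weights, and no logarithmic factor is lost. As a consequence, the exponent $4K-4$ drops for every non-collinear shape, and it is below $5\sqrt K$ for almost every planar one. The cost of the dimension need not be additive: a four-component mixture has sample complexity of order $D+D^{2/3}\Delta^{-8/3}+\Delta^{-4}$.

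## 1 Introduction

### 1.1 Background

Most methods for fitting a Gaussian mixture model (GMM) must be told the number of components. The paper *Learning High-dimensional Gaussian Mixture Models via a Fourier Approach* [1] reads this number from the empirical characteristic function. Its main result, Theorem 1, concerns bounded means, a known covariance $\Sigma$ and a cutoff frequency $f$. It states that

$$n\ge C_{K,D}\log\Big(\frac4\delta\Big)\frac{e^{2f^2\sigma_{\max}(\Sigma)}}{w_{\min}^2(f\Delta)^{4K-4}}$$

samples exclude all models with fewer than $K$ components, with probability $1-\delta$.

The worst case has since been settled. For fixed $K$ and weights bounded below, the revised version of Liu & Zhang [2] obtains the minimax order $D\Delta^{-4}+\Delta^{-(4K-4)}$. Gassiat & Naulet [3] determine the dependence on $w_{\min}$ and $\delta$, and on $K$ up to a factor $e^{O(K)}$, when $\sqrt K\Delta\le1$. For fixed $K$ their rate is

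$$\frac{D}{w_{\min}^2\Delta^4}+\frac{\log(1/\delta)}{w_{\min}^2\Delta^{4K-4}}.\tag{1}$$

Doss et al. [4] had found a similar two-term rate for estimating the mixing distribution.

The lower bounds behind (1) come from particular mixtures with collinear means. They leave open how hard any other mixture is. The arrangement of the means is known to matter for parameter estimation (Nguyen et al. [5]) and for the conditioning of Vandermonde matrices (Diab & Batenkov [6]). To our knowledge, matching bounds for the order of an arbitrary high-dimensional mixture have not been obtained.

### 1.2 Problem Setting and Main Contributions

Since $\Sigma$ is known, we whiten the data and observe

$$X_1,\dots,X_n\overset{\text{i.i.d.}}{\sim}\nu*\mathcal N(0,I_D),\qquad \nu=\sum_{i=1}^Kw_i\delta_{\mu_i}.$$

Three prior bounds $L\ge2$, $R\ge1$ and $w\ge0$ are given. We assume that $2\le K\le L$, that the means are distinct and within distance $R$ of their barycenter, and that the weights are positive and at least $w$. Let $\mathcal M_k$ be the set of probability measures with at most $k$ atoms, each of mass at least $w$. Members of $\mathcal M_k$ need not be bounded or separated. Throughout, $0<\delta\le1/4$ and $\ell=\log(1/\delta)$.

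**Definition 1.** The *sample complexity* $n^*(\nu)$ is the least $n$ for which some test accepts every member of $\mathcal M_{K-1}$ and rejects every image of $\nu$ under a rigid motion, each with probability at least $1-\delta$.

The test may be designed for $\nu$, so $n^*(\nu)$ is an oracle benchmark.

**Contributions:** We give a formula for $n^*(\nu)$ and an algorithm that attains it without knowing $\nu$ (Theorem 1). The formula never exceeds a constant multiple of (1) (Corollary 1), and it can be smaller by a power of $\Delta$ (Corollaries 2 and 3).

Several ingredients have precedents.

- He & Cheng [7] enlarge a PCA subspace by one round of vector-valued moments for density estimation. Similar vectors appear in non-Gaussian component analysis [8]. We iterate this step and track directions that are only weakly recovered.
- The fixed point in Appendix C is modeled on state evolution for mixture clustering [9].
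- The lower bound applies a second moment method, as in [10], after conditioning on an iteration, in the spirit of Bolthausen [11].

### 1.3 Paper Organization and Notations

Section 2 presents the algorithm and the main theorem. Section 3 treats the dimension reduction, and Section 4 derives explicit rates. The proofs are in the appendices.

Unless stated otherwise, $c,C>0$ depend only on $L$ and $R$ and may change from line to line. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|A\|$ for the operator norm, and $\preceq$ for the semidefinite order. For a signed measure $\lambda$, $A_\#\lambda$ is its image under $A$, $f\lambda$ is the measure with density $f$ relative to $\lambda$, and $\mathcal F\lambda(t)=\int e^{\iota\langle t,x\rangle}d\lambda$.

## 2 Our Proposal: Model Order Selection via Adaptive Fourier Measurements

### 2.1 Algorithm

The algorithm first chooses a subspace of frequencies and then looks for the sparsest admissible measure on it. For a subspace $W$, identified with $\mathbb R^k$ by an orthonormal basis, define the grid

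$$\mathcal G(W)=\{h\alpha:\alpha\in\mathbb Z^k,\ |\alpha|_1\le2L\}.$$

Split the sample into batches $0,\dots,T+1$, each consisting of $n_0$ pairs $(X,X')$. Let $\operatorname{av}_k$ denote the average over batch $k$.

---

**Algorithm 1: Adaptive Model Order Selection**

**input:** the samples and $L,R,w,\delta$.

1. Let $W_0$ be spanned by the top $\min(L,D)$ eigenvectors of $\frac12\operatorname{av}_0(X-X')(X-X')^{\mathrm T}$.
2. For $k=1,\dots,T$, compute $g_k(t)=e^{|t|^2/2}\operatorname{av}_k(X-X')e^{\iota\langle t,X\rangle}$ for $t\in\mathcal G(W_{k-1})$. Let $W_k$ be spanned by $W_{k-1}$ and the real and imaginary parts of these vectors.
3. Compute $y_n(t)=e^{|t|^2/2}\operatorname{av}_{T+1}e^{\iota\langle t,X\rangle}$ for $t\in\mathcal G(W_T)$.
4. Find the least $k<L$ such that some $\nu'\in\mathcal M_k$ on $W_T$ satisfies $|\mathcal F\nu'-y_n|\le\sigma$ on $\mathcal G(W_T)$.

**output:** $\hat K=k$, or $\hat K=L$ if there is no such $k$.

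---

### 2.2 Parameter Setup of Algorithm 1

We take

$$T=L^2,\qquad h=\frac1{64LR},\qquad n_0=\Big\lfloor\frac n{2T+4}\Big\rfloor,\qquad \sigma=3\sqrt{\frac{\log(8|\mathcal G(W_T)|/\delta)}{n_0}}.$$

If $n_0=0$, we return $\hat K=1$. The dimensions of the $W_k$ and the sizes of the grids are bounded in terms of $L$.

### 2.3 Time and Sampling Complexity of Algorithm 1

Step 1 takes $O(nD^2)$ operations and one eigendecomposition. Steps 2 and 3 take $O_L(nD)$ operations. Step 4 is a system of polynomial inequalities of bounded size, in the weights and in the sines and cosines of the scaled coordinates of the atoms. Quantifier elimination decides it in $O_L(1)$ real arithmetic operations.

To state the sampling complexity, translate $\nu$ so that $\sum_iw_i\mu_i=0$. For a finitely supported signed measure put

$$\|\lambda\|^2=\iint e^{\langle x,x'\rangle}d\lambda(x)\,d\lambda(x')=\sum_\alpha\frac1{\alpha!}\Big(\int x^\alpha d\lambda\Big)^2.\tag{2}$$

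**Definition 2.** For a symmetric matrix $0\preceq Q\preceq I_D$, let

$$\rho(Q)=\inf_{\nu'\in\mathcal M_{K-1}}\|Q^{1/2}_\#\nu-\nu'\|,\qquad F(Q)=\sum_{i,j}w_iw_j\,e^{\mu_i^{\mathrm T}Q\mu_j}\,\mu_i\mu_j^{\mathrm T},$$

and let $\kappa(Q)\in[0,\infty]$ be the least $\kappa\ge0$ with $Q\preceq\kappa F(Q)$. Define

$$N(\nu)=\inf_{0\preceq Q\preceq I}\Big\{D\,\kappa(Q)+\frac{\log(1/\delta)}{\rho(Q)^2}\Big\}.\tag{3}$$

Only matrices supported on the span of the means have finite $\kappa(Q)$. Thus (3) is an optimization over matrices of size at most $K-1$.

**Theorem 1.** *There is a constant $C=C(L,R)$ such that the following hold for all $D$, $\delta$, $w$ and $\nu$ as above.*

*(a) For every mixing distribution in $\mathcal M_k$ and every $n$, Algorithm 1 returns $\hat K\le k$ with probability at least $1-\delta$. If the mixing distribution is $\nu$ and $n\ge CN(\nu)$, it returns $\hat K=K$ with probability at least $1-\delta$.*

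*(b) If $w>0$, then $N(\nu)\le Cn^*(\nu)+D/w^2$ and $D\le Cn^*(\nu)$.*

*Consequently*

$$c\,w^2N(\nu)\le n^*(\nu)\le CN(\nu),$$

*and the factor $w^2$ can be dropped whenever $N(\nu)\ge2D/w^2$.*

**Remark 1.** The matrix $Q$ describes how much of each direction an estimated subspace captures. The first term of (3) is the cost of finding such a subspace. The second is the cost of testing the order inside it.

The worst-case rate (1) follows from one choice of $Q$.

**Corollary 1.** *For every $w\ge0$,*

$$N(\nu)\le C\Big(\frac D{w_{\min}^2\Delta^4}+\frac{\ell}{w_{\min}^2\Delta^{4K-4}}\Big).$$

## 3 Dimension Reduction beyond PCA

PCA finds the directions in which the variance of $\nu$ exceeds about $\sqrt{D/n}$. A weaker direction may still be correlated with a nonlinear function of the directions already found. Step 2 detects such correlations, since $g_k$ estimates the gradient of $\mathcal F\nu$ up to a scalar factor and a vector in $W_{k-1}$. The estimate may be mostly noise and still help the final test. Let $P_k$ be the orthogonal projector onto $W_k$.

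**Theorem 2.** *Let $0\preceq Q\preceq I$, $Q\ne0$, and $n\ge C(D+\ell)\kappa(Q)$. With probability at least $1-\delta/2$,*

$$\rho(Q)\le C\rho(P_T)+C\sqrt{\ell/n}.$$

So $W_T$ is as useful as any $Q$ that the sample size can afford, although the algorithm never computes $Q$.

## 4 Explicit Rates

In this section $w>0$ is fixed and $0<\Delta\le1$.

### 4.1 The Separation Exponent of a Given Shape

Fix a centered $\nu_1\in\mathcal M_K$ with separation 1 whose $K$ atoms span $\mathbb R^s$. Let $\nu_\Delta$ be its dilation by $\Delta$, placed in $\mathbb R^D$. Let $m$ be the least integer such that no member of $\mathcal M_{K-1}$ shares all moments of degree at most $m$ with $\nu_1$.

**Corollary 2.** *With constants depending only on $\nu_1$ and $w$,*

$$n^*(\nu_\Delta)\asymp\frac D{\Delta^4}+\frac{\ell}{\Delta^{2m}}.$$

*We always have $2m\le4(K-s)$. For Lebesgue-almost every choice of means in $\mathbb R^s$ and weights, before centering and scaling, $m\le j$ whenever $\binom{j+s}s>(K-1)(s+1)$.*

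Hence only collinear shapes can have the exponent $4K-4$. Almost every planar shape has $2m<2\sqrt{6K}$.

### 4.2 An Intermediate Phase in the Dimension

**Corollary 3.** *Let $D\ge2$, $w\le1/4$, and take four equal weights. With constants depending only on $w$:*

*(i) for the means $\pm e_1,\ \pm\frac\Delta2e_2$,*
$$n^*\asymp(D+\ell)\,\Delta^{-4};$$

*(ii) for the means $\pm e_1,\ 0,\ \Delta e_2$,*
$$n^*\asymp D+D^{2/3}\ell^{1/3}\Delta^{-8/3}+\ell\,\Delta^{-4}.$$

These mixtures have the same $K$, $\Delta$ and weights, and differ only by a shift of two means by $\Delta/2$. For $D\asymp\Delta^{-5}$ and fixed $\delta$, they need $\Delta^{-9}$ and $\Delta^{-6}$ samples, whereas (1) gives $\Delta^{-12}$.

## 5 Conclusions and Discussions

Formula (3) gives the sample complexity of order selection mixture by mixture, including its dependence on dimension and confidence. It is attained in time linear in $n$.

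Two limitations remain. Our constants grow very quickly with $L$ and $R$, so the bounds of [3] are stronger for growing $K$ or unbounded means. Also, the upper bound needs no floor on the weights, but the lower bound does. We do not know the sharp dependence on $w$ when $N(\nu)<2D/w^2$.

## A Notations and Basic Estimates

A translation of the data multiplies each $g_k(t)$ by a phase, so it changes neither the $W_k$ nor $\hat K$. We therefore assume that $\nu$ is centered. Let $U$ be the span of the means, and put

$$\Lambda=\sum_iw_i\mu_i\mu_i^{\mathrm T},\qquad \nu_v=\langle v,x\rangle\nu,\qquad \|\lambda\|_Q=\|Q^{1/2}_\#\lambda\|.$$

With $\mathsf M_p=\int x^{\otimes p}d\nu_v$, we have

$$v^{\mathrm T}F(Q)v=\|\nu_v\|_Q^2=\sum_{p\ge0}\frac1{p!}\langle \mathsf M_p,Q^{\otimes p}\mathsf M_p\rangle.$$

Hence $F$ is monotone and $F(Q)\succeq\Lambda Q\Lambda$. Centering gives $F(0)=0$, so $\|F(Q)\|\le r^4e^{r^2}\|Q\|$ with $r=\max_i|\mu_i|$. It follows that

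$$\kappa(Q)\ge r^{-4}e^{-r^2}\ge c\qquad(Q\ne0).\tag{4}$$

Call a signed measure *tame* if the number of its atoms and their norms are bounded in terms of $L$ and $R$. Since (2) is invariant under linear isometries, we compute with tame measures in a subspace of bounded dimension. The next two lemmas are variants of the moment comparisons in [4].

**Lemma 1.** *Let $\lambda$ have at most $J$ atoms in $\{z\in\mathbb C^k:|z|_\infty\le r\}$, and let $f$ be holomorphic near $\{|z|_\infty\le4Jr\}$. Then*

$$\Big|\int f\,d\lambda\Big|\le C_{J,k,r}\sup_{|z|_\infty\le4Jr}|f|\cdot\max_{|\alpha|<J}\Big|\int z^\alpha d\lambda\Big|.$$

*Proof.* Let $\mathsf m_p=\max_{|\alpha|=p}|\int z^\alpha d\lambda|$, and list the atoms as $z^1,\dots,z^J$, with repetitions if needed. Every polynomial $z^\beta\prod_{l=1}^J(z_{a_l}-z^l_{a_l})$ vanishes on them. Hence $\mathsf m_p\le\sum_{i=1}^J\binom Jir^i\mathsf m_{p-i}$ for $p\ge J$. Since $(1+\frac1{2J})^J-1<1$, induction gives $\mathsf m_p\le C_{J,r}(2Jr)^p\max_{q<J}\mathsf m_q$. Now sum the Taylor series of $f$ using Cauchy's estimates. ∎

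**Lemma 2.** *Let $\lambda$ be tame with at most $J\le C$ atoms, and let $\|A\|,\|A'\|\le C$. Then:*

*(a) $\|\lambda\|\le C\max_{|\alpha|<J}|\int x^\alpha d\lambda|$, and $|\int f\,d\lambda|\le C\|\lambda\|\sup_{z\in\mathbb C^k,|z|\le C}|f(z)|$ for entire $f$;*

*(b) $\|A_\#\lambda\|\le C\|\lambda\|$ and $\|\langle v,x\rangle\lambda\|\le C|v|\,\|\lambda\|$;*

*(c) $\|A_\#\lambda-A'_\#\lambda\|\le C\max_{|v|\le1}\|\langle v,(A-A')x\rangle\lambda\|\le C\int|(A-A')x|\,d|\lambda|$.*

*Proof.* For the first part of (a), apply Lemma 1 in each variable of the kernel in (2). The second part is Lemma 1 combined with the series in (2). By (a), parts (b) and (c) need only be checked on moments of bounded degree. This is immediate for (b). For (c), write $(Ax)^\alpha-(A'x)^\alpha=\sum_a((A-A')x)_a\,p_a(x)$, where the $p_a$ are polynomials with bounded coefficients. ∎

Put $\operatorname{dist}(\gamma)=\inf_{\nu'\in\mathcal M_{K-1}}\|\gamma-\nu'\|$. Note that $\mathcal M_{K-1}$ is closed under images by arbitrary maps.

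**Lemma 3.** *Let $\gamma$ be a tame probability measure with at most $K$ atoms. For each $\nu'\in\mathcal M_{K-1}$ there is a tame $\nu''\in\mathcal M_{K-1}$ on the span of these atoms with $\|\gamma-\nu''\|\le C\|\gamma-\nu'\|$. Hence $\operatorname{dist}(A_\#\gamma)\le C\operatorname{dist}(\gamma)$ when $\|A\|\le C$.*

*Proof.* Project $\nu'$ onto the span, which only deletes terms of the series (2). List the atoms of $\gamma$ as $x_1,\dots,x_K$, with norms at most $r$, where $1\le r\le C$. The polynomial $f=\prod_i|x-x_i|^2$ vanishes on them, so $\int f\,d\nu'\le C\|\gamma-\nu'\|$. For $|x|>2r$ we have $f\ge(|x|/2)^{2K}$. Moving all such atoms of $\nu'$ to the origin therefore changes the moments of degree below $2K$ by at most $C\|\gamma-\nu'\|$. Apply Lemma 2(a), and then Lemma 2(b) for the last claim. ∎

If $Q\preceq CQ'$, then $Q^{1/2}=AQ'^{1/2}$ with $\|A\|\le C$. So for tame $\lambda$,

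$$0\preceq Q\preceq CQ',\quad Q'\preceq I\quad\Longrightarrow\quad\|\lambda\|_Q\le C\|\lambda\|_{Q'},\quad\rho(Q)\le C\rho(Q').\tag{5}$$

**Lemma 4.** *Let $\dim W\le C$.*

*(a) If $\lambda$ has at most $2L$ atoms in $\{x\in W:|x|_\infty\le2R\}$, then $\|\lambda\|\le C\max_{\mathcal G(W)}|\mathcal F\lambda|$.*

*(b) Let $\gamma$ be a probability measure on $W$ with at most $K$ atoms, of norm at most $R$. Then $\operatorname{dist}(\gamma)\le C\max_{\mathcal G(W)}|\mathcal F\gamma-\mathcal F\nu'|$ for every $\nu'\in\mathcal M_{K-1}$ on $W$.*

*Proof.* (a) Apply Lemma 1 in the variables $z_a=e^{\iota hx_a}-1$, with $J=2L$ and $r=2Rh$, so that $4Jr=1/4$. Monomials in $x_a=\log(1+z_a)/(\iota h)$ are holomorphic there. The moments in $z$ of degree below $2L$ are bounded combinations of values of $\mathcal F\lambda$ on the grid. Conclude by Lemma 2(a).

(b) Let $\epsilon$ be the maximum on the right. Reduce the coordinates of the atoms of $\nu'$ modulo $2\pi/h$ into $[-\pi/h,\pi/h]$. This preserves $\mathcal F\nu'$ on the grid. The function

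$$f(x)=\prod_{i=1}^K\sum_a\big(1-\cos h(x-x_i)_a\big)\ge0$$

vanishes at the atoms $x_i$ of $\gamma$ and has its frequencies in the grid. Thus $\int f\,d\nu'\le C\epsilon$. Also $f\ge(1-\cos hR)^K$ when $2R<|x|_\infty\le\pi/h$, so $\nu'$ has mass at most $C\epsilon$ there. Move this mass to the origin and apply (a). ∎

## B Proof of Theorem 2

Write $\kappa=\kappa(Q)$, $\tau=\sqrt{(D+\ell)/n}$ and $\tau_0=\sqrt{\ell/n}$. By hypothesis, $\sqrt\kappa\,\tau$ is below a constant of our choice. By (4), we may assume $\tau\le1$.

**Step 1: concentration.** The vector $X-X'$ is sub-Gaussian with constant $C$, and so are the real and imaginary parts of $(X-X')e^{\iota\langle t,X\rangle}$. Given the earlier batches, $g_k(t)$ has mean

$$\int xe^{\iota\langle t,x\rangle}d\nu+\iota t\,\mathcal F\nu(t).$$

Let $e_k(t)$ be its deviation from this mean. The standard net bounds for sub-Gaussian means and covariances [12, Chapter 4] give an event of probability at least $1-\delta/2$ on which the matrix in step 1 of the algorithm is within $C\tau$ of $I+\Lambda$ in operator norm, and

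$$|e_k(t)|\le C\tau,\qquad|P_Ue_k(t)|\le C\tau_0\qquad\text{for all }k,t.\tag{6}$$

We work on this event. By Weyl's inequality, $v^{\mathrm T}\Lambda v\le C\tau$ for unit vectors $v\perp W_0$. Since $\Lambda$ has rank less than $K$,

$$\int|(I-P_0)x|^2d\nu\le C\tau.\tag{7}$$

If $u\perp W_k$, then $u$ is orthogonal to $t$ and $g_k(t)$ for all $t\in\mathcal G(W_{k-1})$. So $|\mathcal F\nu_u(t)|=|\langle u,e_k(t)\rangle|$, and Lemma 4(a) gives

$$\|\nu_u\|_{P_{k-1}}\le C\max_t|\langle u,e_k(t)\rangle|\qquad(u\perp W_k).\tag{8}$$

Taking $k=1$ and using Lemma 2(c) with (7), we also get

$$\|\nu_u\|\le\|\nu_u\|_{P_0}+C\tau|u|\le C\tau|u|\qquad(u\perp W_1).\tag{9}$$

**Step 2: contraction.** The range of $Q$ lies in $U$, because $Q\preceq\kappa F(Q)$. Define

$$d_k=\min\big\{\|(Q^{1/2}-HP_k)P_U\|:\ H:\mathbb R^D\to U\text{ linear},\ \|H\|\le6(T+1)\big\}.$$

Then $1\ge d_0\ge d_1\ge\cdots$. If $H$ is a minimizer and $E_k=(Q^{1/2}-HP_k)P_U$, then on $U$,

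$$Q^{1/2}=A_kP_k+E_k(I-P_k),\qquad A_k=H+E_k,\quad\|A_k\|\le C,\quad\|E_k\|=d_k.\tag{10}$$

Let $v\in U$ and $u=v-P_kv$. Apply (10) at index $k-1$, together with Lemma 2(b,c) and (7). Then apply (8) and (6). This gives

$$\|\nu_u\|_Q\le C\|\nu_u\|_{P_{k-1}}+Cd_{k-1}\tau|u|\le C\tau|P_kv|+C(\tau_0+d_{k-1}\tau)|v|.$$

Moreover, $Q\preceq I$ and $Q\preceq\kappa F(Q)$ imply $|Q^{1/2}v|\le|P_kv|+\sqrt\kappa\,\|\nu_u\|_Q$. Put $\eta=C\sqrt\kappa\,\tau$, which we may assume is at most $1/(8T)$. Then

$$|Q^{1/2}v|\le2|P_kv|+\epsilon_k|v|,\qquad\epsilon_k=\eta\,(d_{k-1}+\tau_0/\tau).$$

The linear map $(2P_kv,\epsilon_kv)\mapsto Q^{1/2}v$ thus has norm at most $\sqrt2$. Extending it to $\mathbb R^D\oplus U$, we obtain $H_k:\mathbb R^D\to U$ and $r_k:U\to U$ with

$$Q^{1/2}=H_kP_k+r_k\ \text{ on }U,\qquad\|H_k\|\le3,\qquad\|r_k\|\le2\epsilon_k.$$

**Step 3: a bounded number of rounds suffices.** We argue as in polynomial extrapolation [13]. Put $H_0=0$ and $r_0=Q^{1/2}|_U$. Since $(\dim U)^2\le T$, there is a nontrivial relation $\sum_{k=0}^Tc_kr_k=0$. Scale it so that a partial sum of largest modulus, $c_0+\dots+c_j$, equals 1. Then all $|c_k|\le2$.

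The map $H=\sum_{k\le j}c_kH_kP_k$ satisfies $H=HP_j$ and $\|H\|\le6(T+1)$. On $U$,

$$Q^{1/2}-H=\sum_{k\le j}c_kr_k=-\sum_{k>j}c_kr_k.$$

Hence $d_j\le4T\eta\,(d_j+\tau_0/\tau)$, which gives $d_T\le d_j\le\tau_0/\tau$.

Finally, (10), Lemma 2(c) and (9) yield

$$\|Q^{1/2}_\#\nu-(A_TP_T)_\#\nu\|\le Cd_T\tau\le C\tau_0.$$

By Lemma 3, $\rho(Q)\le C\rho(P_T)+C\tau_0$. ∎

## C A Fixed Point and the Proof of Theorem 1(a)

For an orthogonal decomposition $U=U_0\oplus U_1$, write points as $(x,y)$, where $y=(y_j)$ in an orthonormal basis of $U_1$. For $B=\operatorname{diag}(b_j)$ with $0\le b_j\le1$, put $\tilde Q=I_{U_0}\oplus B$, extended by zero on $U^\perp$.

**Lemma 5.** *For every $\kappa>0$ there are $0\preceq Q\preceq I$ with $\kappa(Q)\le\kappa$, and $U_0,U_1,B$ as above, such that $Q\preceq\tilde Q\preceq2Q$ and*

$$\int|y|^2d\nu\le C\kappa^{-1/2},\qquad\|y_j\nu\|_{\tilde Q}^2\le Cb_j/\kappa.\tag{11}$$

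*Proof.* The map $\Phi(Q)=I-(I+\kappa F(Q))^{-1}$ is continuous and monotone, and $\Phi(I)\preceq I$. Its iterates from $I$ decrease to a fixed point $Q$. This satisfies $\kappa F(Q)=Q(I-Q)^{-1}\succeq Q$.

Let $U_0$ be spanned by the eigenvectors of $Q$ with eigenvalue above $1/2$. Let $U_1$ be its complement in $U$, and let $B=Q|_{U_1}$ in an eigenbasis. Then $Q\preceq\tilde Q\preceq2Q$ and $\kappa\|y_j\nu\|_Q^2=b_j/(1-b_j)\le2b_j$. With (5), this proves the second bound.

Let $Q_0$ be obtained by applying $\lambda\mapsto(1-1/(\kappa\lambda^2))_+$ to $\Lambda$, with value 0 at $\lambda=0$. Then

$$Q_0=I-(I+\kappa\Lambda Q_0\Lambda)^{-1}\preceq\Phi(Q_0).$$

By monotonicity $Q\succeq Q_0$, so $\Lambda P_{U_1}\Lambda\preceq2\Lambda(I-Q)\Lambda\preceq(2/\kappa)I$. Thus $\|P_{U_1}\Lambda\|\le\sqrt{2/\kappa}$, which gives the first bound. ∎

**Lemma 6.** $\inf_Q\{\kappa(Q)+\rho(Q)^{-2}\}\le C\rho(I)^{-2}$.

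*Proof.* Take $Q$ from Lemma 5 and $P=P_{U_0}$. By Lemma 2(c), (5) and (11),

$$\|y_j\nu\|\le\|y_j\nu\|_P+C\int|y|^2d\nu\le C\kappa^{-1/2}.$$

A second use of Lemma 2(c) gives $\|\nu-P_\#\nu\|\le C\kappa^{-1/2}$. Hence $\rho(I)\le C\rho(Q)+C\kappa^{-1/2}$. Choose $\sqrt\kappa=2C/\rho(I)$. ∎

*Proof of Theorem 1(a).* Grid frequencies have $|t|\le1/32$. For any mixing distribution, Hoeffding's inequality bounds the conditional probability that $y_n(t)$ is farther than $\sigma$ from its mean by $4e^{-n_0\sigma^2/9}$. So with probability at least $1-\delta/2$, the projection of the mixing distribution onto $W_T$ satisfies the constraint in step 4. This proves the first claim.

Now let $n\ge MN(\nu)$ for a large constant $M$. There is a $Q$ with

$$n\ge cM\big((D+\ell)\kappa(Q)+\ell/\rho(Q)^2\big).$$

For $\ell\le D$ this follows from (3). For $\ell>D$ it follows from Lemma 6, since $N(\nu)\ge c\ell/\rho(I)^2$ by (5).

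Suppose that $\hat K<K$ on the intersection of the Hoeffding event with the event of Theorem 2. Lemma 4(b) gives $\rho(P_T)\le C\sigma\le C\sqrt{\ell/n}$. Therefore $\rho(Q)\le C\sqrt{\ell/n}\le C\rho(Q)/\sqrt M$, which is false for large $M$.

The test $\mathbf 1\{\hat K\ge K\}$ now shows that $n^*(\nu)\le CN(\nu)$. ∎

## D Proof of Theorem 1(b)

We show that the sample carries little more information about the order than a low-dimensional sample with mixing distribution $\tilde Q^{1/2}_\#\nu$.

### D.1 A Competing Mixture

**Lemma 7.** *In Lemma 5, let $\kappa\ge w^{-2}$ and $\varepsilon>\rho(\tilde Q)$. There is a tame $\nu'\in\mathcal M_{K-1}$ on $U$ with*

$$\int|y|^2d\nu'\le C\kappa^{-1/2},\qquad\|\nu-\nu'\|_{\tilde Q}\le C\varepsilon,\qquad\|y_j(\nu-\nu')\|_{\tilde Q}^2\le C\varepsilon\kappa^{-1/2}.\tag{12}$$

*Proof.* Put $\tilde\nu=\tilde Q^{1/2}_\#\nu$. Lemma 3 gives a tame $\nu''\in\mathcal M_{K-1}$ on $U$ with $\|\tilde\nu-\nu''\|\le C\varepsilon$. Call $j$ *large* if $b_j\ge\varepsilon\sqrt\kappa$, and *small* otherwise. Let $\Pi$ set the small coordinates to zero. Obtain $\nu'$ from $\Pi_\#\nu''$ by dividing each large coordinate by $\sqrt{b_j}$. Then $\tilde Q^{1/2}_\#\nu'=\Pi_\#\nu''$. By Lemma 2(c) and (11),

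$$\|\nu-\nu'\|_{\tilde Q}\le\|\tilde\nu-\Pi_\#\tilde\nu\|+C\varepsilon\le C\sum_{j\text{ small}}\sqrt{b_j}\,\|y_j\nu\|_{\tilde Q}+C\varepsilon\le C\varepsilon.$$

For large $j$, Lemma 2 applied to $\tilde\nu-\Pi_\#\nu''$ gives

$$\|y_j(\nu-\nu')\|_{\tilde Q}^2\le C\varepsilon^2/b_j,\qquad\Big|\int y_j^2\,d(\nu-\nu')\Big|\le C\varepsilon/b_j.$$

For small $j$ we have $y_j\nu'=0$. Together with (11), these facts prove (12). Every atom of $\nu'$ has mass at least $w$, so it satisfies $|y|^2\le C\kappa^{-1/2}/w\le C$. Thus $\nu'$ is tame. ∎

### D.2 A Comparison of Experiments

We use Borell's reverse hypercontractive inequality [14] in its two-function form (see [15]). If $Z,Z'$ are standard Gaussian vectors with correlation $1/2$ and $f,g\ge0$, then

$$\mathbb Ef(Z)g(Z')\ge\big(\mathbb E\sqrt{f(Z)}\big)^2\big(\mathbb E\sqrt{g(Z)}\big)^2.$$

**Lemma 8.** *Let $V,V'$ be i.i.d. bounded random vectors, independent of a standard Gaussian $Z$, and put $\Xi=\mathbb Ee^{4\langle V,V'\rangle}$. For $0\le\psi\le1$, the numbers $a=\mathbb E\psi(V+Z)$ and $b=\mathbb E\psi(Z)$ satisfy $a^2\le\Xi b$ and $b^2\le\Xi a$.*

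*Proof.* The density of $tV+Z$ relative to $Z$ has second moment $\mathbb Ee^{t^2\langle V,V'\rangle}\ge1$. Cauchy–Schwarz with $t=1$ gives $a^2\le\Xi^{1/4}b\le\Xi b$. Let $f$ be the density for $t=2$. Then $a=\mathbb Ef(Z)\psi(Z')\ge(\mathbb E\sqrt f)^2b^2$. Hölder's inequality gives $1=(\mathbb Ef)^3\le(\mathbb E\sqrt f)^2\,\Xi$. ∎

**Proposition 1.** *Let $\kappa\ge1$ and $\varepsilon\ge0$. Suppose that $\nu$ and a tame probability measure $\nu'$ on $U$ satisfy (11) and (12) for some $U_0,U_1,B$. There are constants $M,D_0$ with the following property. Assume either that $U_1=\{0\}$, or that $D\ge D_0$ and $n\le\kappa D/M$. If a test $\psi$ rejects every orthogonal image of $\nu$ with probability at least $0.9$, then it rejects some orthogonal image of $\nu'$ with probability at least $c\,e^{-Cn\varepsilon^2}$.*

*Proof.* The constants $c,C$ below do not depend on $M\ge1$.

**Step 1: likelihoods.** For $0\le t\le1$ and $o\in U$, define

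$$\mathcal L_\lambda(t,o)=\int\exp\Big(\langle o,(x,B^{1/2}y)\rangle-\tfrac12|x|^2-\tfrac t2|B^{1/2}y|^2\Big)d\lambda.$$

For tame $\lambda$, by Lemma 2(a), and for $\gamma\in\{\nu,\nu'\}$,

$$|\mathcal L_\lambda|+|\nabla_{t,o}\mathcal L_\lambda|\le Ce^{C|o|}\|\lambda\|_{\tilde Q},\qquad\mathcal L_\gamma\ge ce^{-C|o|}.\tag{13}$$

Suppose that $(x,y)\sim\gamma$ and that we observe

$$o=(x+Z,\ tB^{1/2}y+\sqrt t\,Z'),\tag{14}$$

with independent standard Gaussian $Z,Z'$. Then $o$ has density $\mathcal L_\gamma$ relative to pure noise, and the posterior mean of $f(x,y)$ is $\mathcal L_{f\gamma}/\mathcal L_\gamma$. Each exponential moment of $|o|$ is bounded uniformly in $t$. By (12) and (13), the $\chi^2$-divergence of the law of $o$ under $\nu$ from its law under $\nu'$ is at most $C\varepsilon^2$. Hence every function $0\le\phi\le1$ of $n$ such observations satisfies

$$(\mathbb E_\nu\phi)^2\le e^{Cn\varepsilon^2}\,\mathbb E_{\nu'}\phi.\tag{15}$$

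This settles the case $U_1=\{0\}$.

**Step 2: side information.** Let $r=\dim U_1\ge1$ and $d=D-\dim U_0\ge D/2$, so that $n/\kappa\le2d/M$. Let $G\in\mathbb R^{d\times r}$ have independent $\mathcal N(0,1/d)$ entries, and put $O=G(G^{\mathrm T}G)^{-1/2}$.

Under $\mathbb P_\gamma$, draw $(x_i,y_i)_{i\le n}$ independently from $\gamma$, and let $Y\in\mathbb R^{n\times r}$ have rows $y_i$. The data are $\tilde x_i\sim\mathcal N(x_i,I)$ and

$$X=YO^{\mathrm T}+Z\in\mathbb R^{n\times d},$$

where $Z$ is an independent standard Gaussian matrix. Given $G$, this is a sample from the mixture associated with an orthogonal image of $\gamma$. So $\mathbb E_\nu\psi\ge0.9$, and it suffices to bound $\mathbb E_{\nu'}\psi$ from below.

Put $k_0=\lceil\log_2d\rceil$ and $a_{kj}=\sqrt{2^{-k}b_j}$. Let $G_j,Y_j$ denote columns. For $1\le k\le k_0$ and $j\le r$, introduce

$$S_{kj}=\tfrac18a_{kj}\sqrt d\,G_j+\zeta_{kj},\qquad S'_{kj}=a_{kj}Y_j+\xi_{kj},$$

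with independent standard Gaussian vectors $\zeta_{kj},\xi_{kj}$. Let $\mathcal S$ consist of all $S_{kj}$, $S'_{kj}$ and $\tilde x_i$. Define

$$\bar Y_k=\mathbb E_\nu[Y\mid\tilde x,S'_{\le k}],\qquad\bar G_k=\mathbb E[G\mid S_{\le k}]\qquad(k\ge0),$$

and put $\bar Y_{-1}=0$, $\bar Y=\bar Y_{k_0-1}$ and $\bar G=\bar G_{k_0}$. We use these same functions of $\mathcal S$ under $\mathbb P_{\nu'}$.

After $k$ rounds, the statistic $o_{ik}=\big(\tilde x_i,(\sum_{l\le k}2^{-l/2}(S'_{lj})_i)_j\big)$ is sufficient for $(x_i,y_i)$. It has the form (14) with $t_k=1-2^{-k}$. Thus $(\bar Y_k)_{ij}=\Psi_j(t_k,o_{ik})$, where $\Psi_j=\mathcal L_{y_j\nu}/\mathcal L_\nu$. By (11) and (13),

$$|\Psi_j|+|\nabla\Psi_j|\le Ce^{C|o|}\sqrt{b_j/\kappa}.$$

The increment $o_{ik}-o_{i,k-1}$ has $L^8$ norm at most $C2^{-k/2}$. The mean value theorem, or the bound on $\Psi_j$ when $k=0$, gives

$$\mathbb E_\nu(\bar Y_k-\bar Y_{k-1})_{ij}^4\le C(2^{-k}b_j/\kappa)^2.\tag{16}$$

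If $b_j=0$, the $j$-th columns of $\bar Y_k$ and $\bar G_k$ vanish identically.

Let $\bar y_i$ be the rows of $\bar Y$, and define

$$\mathsf a_\gamma=\sum_i\big|\mathbb E_\gamma[y_i-\bar y_i\mid\mathcal S]\big|^2,\qquad\mathsf b_\gamma=\sum_i\big(\mathbb E_\gamma[\,|y_i-\bar y_i|^2\mid\mathcal S]\big)^2.$$

We claim that

$$\mathbb E_\nu\big(|\bar Y|^2+\mathsf b_\nu+\mathsf b_{\nu'}\big)\le\frac{Cn}\kappa,\qquad\mathbb E_\nu\mathsf a_\nu\le C,\qquad\mathbb E_\nu\mathsf a_{\nu'}\le C+\frac{Cn\varepsilon}{\sqrt\kappa}.\tag{17}$$

The first bound follows from the bound on $\Psi_j$ and from $\mathcal L_{|y|^2\gamma}/\mathcal L_\gamma\le Ce^{C|o|}\kappa^{-1/2}$. The second follows from (16), since $\mathsf a_\nu=|\bar Y_{k_0}-\bar Y_{k_0-1}|^2$ and $2^{k_0}\ge d$. For the third, the two posterior means differ by

$$\frac{\mathcal L_{y_j\nu'}}{\mathcal L_{\nu'}}-\Psi_j=\frac{\mathcal L_{y_j(\nu'-\nu)}+\Psi_j\mathcal L_{\nu-\nu'}}{\mathcal L_{\nu'}}.$$

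Its square is at most $Ce^{C|o|}\varepsilon\kappa^{-1/2}$, by (12), (13), $\kappa\ge1$ and $\|\nu-\nu'\|_{\tilde Q}\le C$.

**Step 3: absorbing the side information into the noise.** Define

$$p_{kj}=\frac{8(\bar Y_{k-1}-\bar Y_{k-2})_j}{a_{kj}\sqrt d}\in\mathbb R^n,\qquad q_{kj}=\frac{(\bar G_k-\bar G_{k-1})_j}{a_{kj}}\in\mathbb R^d,$$

both being zero if $b_j=0$. Put $\Gamma=\sum_{k,j}(p_{kj}\zeta_{kj}^{\mathrm T}+\xi_{kj}q_{kj}^{\mathrm T})$. Telescoping gives

$$\bar YG^{\mathrm T}+Y\bar G^{\mathrm T}=\sum_{k,j}(p_{kj}S_{kj}^{\mathrm T}+S'_{kj}q_{kj}^{\mathrm T})-\Gamma.$$

Hence, for a function $\Theta$ of $\mathcal S$,

$$YO^{\mathrm T}=\Theta(\mathcal S)-\Gamma+V_1+V_2,\qquad V_1=(Y-\bar Y)(O-\bar G)^{\mathrm T},\quad V_2=\bar Y(O-G)^{\mathrm T}.\tag{18}$$

Order the terms of $\Gamma$ by $k$, with the $\zeta$-terms first in each round. Given $G$ and all $(x_i,y_i,\tilde x_i)$, each coefficient is determined by earlier noise vectors. So $\Gamma$ is a sum of conditionally centered Gaussian increments. Their conditional covariances add up to the operator

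$$\mathcal K:A\mapsto\Big(\sum p_{kj}p_{kj}^{\mathrm T}\Big)A+A\Big(\sum q_{kj}q_{kj}^{\mathrm T}\Big),$$

which is a function of $\mathcal S$. For large $M$ and $D_0$ we have $\mathbb P_\nu(\|\mathcal K\|\le1/2)\ge0.99$, by the following two estimates.

- The $q_{kj}$ are normalized increments of Gaussian martingales. Their entries are independent centered Gaussians of variance at most $1/(64d)$. There are $rk_0=o(d)$ such vectors, so $\|\sum q_{kj}q_{kj}^{\mathrm T}\|\le1/4$ with probability tending to one as $d\to\infty$.
- For fixed $j$, the matrix $\mathsf P=(p_{kj})_{k\le k_0}$ has i.i.d. rows. The entries of a row are martingale increments, hence orthogonal in $L^2$. By (16) they have $L^4$ norm at most $C(\kappa d)^{-1/2}$. Therefore
$$\mathbb E_\nu\|\mathsf P^{\mathrm T}\mathsf P\|\le\|\mathbb E_\nu\mathsf P^{\mathrm T}\mathsf P\|+\mathbb E_\nu|\mathsf P^{\mathrm T}\mathsf P-\mathbb E_\nu\mathsf P^{\mathrm T}\mathsf P|\le\frac{C(n+k_0\sqrt n)}{\kappa d}\le\frac C{\sqrt M}.$$

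Stop the sum $\Gamma$ just before its accumulated covariance would exceed norm $1/2$, and call the results $\Gamma^\circ$ and $\mathcal K^\circ$. Under either hypothesis, successive conditioning shows that for every fixed matrix $A$,

$$\mathbb E\big[\exp\big(\iota\langle A,\Gamma^\circ\rangle+\tfrac12\langle A,\mathcal K^\circ A\rangle\big)\ \big|\ G,(x_i,y_i,\tilde x_i)_i\big]=1.$$

Take fresh standard Gaussian matrices $Z_0,Z_1,Z_2$. By the last identity,

$$\Gamma^\circ+(\tfrac12I-\mathcal K^\circ)^{1/2}Z_0+\tfrac12(Z_1+Z_2)$$

has conditional characteristic function $e^{-|A|^2/2}$. We may therefore use it as the noise $Z$. On the event $\|\mathcal K\|\le1/2$, the term $\Gamma$ in (18) cancels, and

$$X=\Theta(\mathcal S)+(\tfrac12I-\mathcal K)^{1/2}Z_0+\tfrac12\big[(2V_1+Z_1)+(2V_2+Z_2)\big].$$

Fix such an $\mathcal S$ and average over $Z_0$. The test becomes a function $\psi_{\mathcal S}\in[0,1]$ of $V+(Z_1,Z_2)$, where $V=(2V_1,2V_2)$. This function is the same under both hypotheses.

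**Step 4: a conditional second moment.** We have $\mathbb E|O-G|^2\le\mathbb E|I-G^{\mathrm T}G|^2\le C/d$ and $\mathbb E|\bar G|^2\le r$. Let $\mathcal H=\{|O-G|\le C_1/\sqrt d\}$ for a large constant $C_1$. Note also that $\mathbb E_\nu[\psi\mid\mathcal S]\ge1/2$ with probability at least $0.8$.

By Markov's inequality and (17), there is a set $\mathcal E$ of values of $\mathcal S$ with $\mathbb P_\nu(\mathcal E)\ge1/2$ on which

$$\|\mathcal K\|\le\tfrac12,\quad\mathbb E_\nu[\psi\mid\mathcal S]\ge\tfrac12,\quad\mathbb P(\mathcal H\mid\mathcal S)\ge0.9,\quad|\bar G|\le C,\quad|\bar Y|^2\le Cd,$$

$$\mathsf b_\nu+\mathsf b_{\nu'}\le Cd/M,\qquad\mathsf a_\nu\le C,\qquad\mathsf a_{\nu'}\le C+Cn\varepsilon/\sqrt\kappa.$$

Fix $\mathcal S\in\mathcal E$. Under either hypothesis, $G$ and the rows of $Y$ are conditionally independent. The conditional law of $G$ is the same under both, and $G-\bar G$ has independent centered Gaussian entries of variance at most $1/d$.

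Take two independent copies of $(Y,G)$ from $\mathbb P_\gamma(\cdot\mid\mathcal S,\mathcal H)$, marking the second by a prime. Then $|V_2|\le C$, and

$$\langle V_1,V_1'\rangle=\sum_i(y_i-\bar y_i)^{\mathrm T}\Omega\,(y_i'-\bar y_i),\qquad\Omega=(O-\bar G)^{\mathrm T}(O'-\bar G).$$

Given $\Omega$, the summands are independent and bounded by $C$. Since $\mathbb Ee^u\le\exp(\mathbb Eu+C\,\mathbb Eu^2)$ for bounded $u$,

$$\mathbb E\big[e^{4\langle V,V'\rangle}\mid\Omega\big]\le C\exp\big(16\,\mathsf a_\gamma|\Omega|+C\,\mathsf b_\gamma|\Omega|^2\big).$$

On $\mathcal H$, the matrix $\Omega$ is within $C/\sqrt d$ of $(G-\bar G)^{\mathrm T}(O'-\bar G)$. Given $O'$, and before conditioning $G$ on $\mathcal H$, this $r\times r$ matrix has centered Gaussian entries of variance at most $C/d$. The conditioning costs a factor of at most $1/0.9$. Hence $\mathbb Ee^{2c_0d|\Omega|^2}\le C$ for some $c_0>0$.

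Use $16\,\mathsf a_\gamma|\Omega|\le c_0d|\Omega|^2+C\mathsf a_\gamma^2/d$, and choose $M$ so large that $C\mathsf b_\gamma\le c_0d$. Then $\Xi_\gamma:=\mathbb Ee^{4\langle V,V'\rangle}\le Ce^{C\mathsf a_\gamma^2/d}$. As $n\le2\kappa d$,

$$\Xi_\nu\le C,\qquad\Xi_{\nu'}\le Ce^{Cn\varepsilon^2}.$$

Now $\mathbb E_\nu[\psi\mid\mathcal S,\mathcal H]\ge0.4$. The first inequality of Lemma 8 gives $\mathbb E\psi_{\mathcal S}(Z_1,Z_2)\ge c$. The second gives $\mathbb E_{\nu'}[\psi\mid\mathcal S,\mathcal H]\ge ce^{-Cn\varepsilon^2}$. Finally, sufficiency and (15) give $\mathbb P_{\nu'}(\mathcal E)\ge\frac14e^{-Cn\varepsilon^2}$. Integrating over $\mathcal E\cap\mathcal H$ completes the proof. ∎

### D.3 Completion of the Proof

Let $c$ be the constant of Proposition 1, and put $\delta'=\min(\delta,0.1,c^2)$. A majority vote turns an optimal test into one with errors at most $\delta'$ that uses $n\le Cn^*(\nu)$ samples. Whenever Proposition 1 applies with $\nu'\in\mathcal M_{K-1}$, it gives $\delta'\ge ce^{-Cn\varepsilon^2}$, and hence

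$$Cn\varepsilon^2\ge\ell.\tag{19}$$

**Case 1:** $D\ge D_0$. Apply Lemmas 5 and 7 with $\kappa=\max(Mn/D,w^{-2})$. Let $\varepsilon$ decrease to $\rho(\tilde Q)$, which is at most $C\rho(Q)$ by (5). Then (19) yields

$$N(\nu)\le D\kappa+\ell/\rho(Q)^2\le Cn+D/w^2.$$

Next take $U_0=\{0\}$, $B=0$, $\kappa=1$, $\varepsilon=0$ and $\nu'=\delta_0$. Conditions (11) and (12) hold because $\nu$ is centered. Since (19) fails, we must have $n>D/M$.

**Case 2:** $D<D_0$. The bound $D\le Cn$ is trivial. Take $U_1=\{0\}$ and $\varepsilon>\rho(I)$, with $\nu'$ from Lemma 3. Then (19) gives $\ell/\rho(I)^2\le Cn$. By Lemma 6, $N(\nu)\le C(D_0+\ell)/\rho(I)^2\le Cn$. ∎

## E Proofs of the Corollaries

*Proof of Corollary 1.* Let $Q$ project onto the eigenvectors of $\Lambda$ with eigenvalue at least $\lambda=w_{\min}\Delta^2/(16K)$. Then $F(Q)\succeq\lambda^2Q$, so $\kappa(Q)\le\lambda^{-2}$. Since $\sum_iw_i|(I-Q)\mu_i|^2\le K\lambda$, each mean moves by at most $\Delta/4$. The points $Q\mu_i$ are therefore $\Delta/2$-separated.

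Take a tame $\nu'\in\mathcal M_{K-1}$, with atoms $x_1,\dots,x_{K-1}$ listed with repetitions if needed. Some $Q\mu_i$ is at distance at least $\Delta/4$ from all of them. Integrating $\prod_j|x-x_j|^2$ gives $\|Q_\#\nu-\nu'\|\ge cw_{\min}\Delta^{2K-2}$. By Lemma 3, $\rho(Q)\ge cw_{\min}\Delta^{2K-2}$. ∎

*Proof of Corollary 2.* Let $h_j$ be the dimension of the space of polynomials of degree at most $j$, restricted to the atoms of $\nu_1$. Then $h_1=s+1$. If $h_{j+1}=h_j$, this space is closed under multiplication by coordinates, so $h_j=K$. Hence $h_{K-s}=K$. The Gram matrix of these polynomials has rank $K$ under $\nu_1$ and smaller rank under any member of $\mathcal M_{K-1}$. Thus $m\le2(K-s)$. Comparison with $\delta_0$ shows that $m\ge2$.

For $\nu_\Delta$ we have

$$\rho(I)^2=\inf_{\nu'\in\mathcal M_{K-1}}\sum_\alpha\frac{\Delta^{2|\alpha|}}{\alpha!}\Big(\int x^\alpha\,d(\nu_1-\nu')\Big)^2,$$

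where $\nu'$ lives on $\mathbb R^s$. Matching the moments of degree below $m$ gives $\rho(I)\le C\Delta^m$.

Conversely, suppose the moments of degree at most $m$ of a sequence in $\mathcal M_{K-1}$ converged to those of $\nu_1$. Its atoms would be bounded, because $m\ge2$ and $w>0$. A limit point would then contradict the definition of $m$. So $\rho(I)\asymp\Delta^m$.

We also have $\rho(P_U)=\rho(I)$, and $F(P_U)\succeq\Lambda^2$ gives $\kappa(P_U)\le C\Delta^{-4}$. With (4) and (5), this shows $N(\nu_\Delta)\asymp D\Delta^{-4}+\ell\Delta^{-2m}$. Apply Theorem 1.

The generic bound is the classical argument that secant varieties grow until they fill their ambient space. Let $\mathcal Z$ be the Zariski closure of the moment vectors, up to degree $j$, of signed measures with at most $K-1$ atoms. Counting parameters shows that $\mathcal Z$ is a proper subset when $\binom{j+s}s>(K-1)(s+1)$.

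Suppose $m>j$ on a set of configurations of positive measure. By homogeneity in the weights, every polynomial vanishing on $\mathcal Z$ then vanishes on the moment vectors of all signed measures with $K$ atoms. So $\mathcal Z$ is stable under adding one signed atom. It is therefore the whole space, a contradiction. ∎

*Proof of Corollary 3.* Center each mixture. Only matrices $Q$ supported on the plane matter; put $a=Q_{22}$. Merging the two close atoms at their midpoint changes each moment of $Q^{1/2}_\#\nu$ of bounded degree by $O(a\Delta^2)$. So $\rho(Q)\le Ca\Delta^2$, and we may assume $a>0$.

For $Q=\operatorname{diag}(1,a)$ the reverse bound holds. Indeed, any three points are zeros of some $p=c_0+c_1x_1+c_2x_1^2+c_3x_2$ with $\sum c_i^2=1$. Let $\beta$ be the maximum of $|p|$ over the atoms of $Q^{1/2}_\#\nu$. The close pair gives $|c_3|\sqrt a\,\Delta\le2\beta$. The values at $x_1=0,\pm1$ then give $|c_0|+|c_1|+|c_2|\le C\beta$. Hence $\beta\ge c\sqrt a\,\Delta$, and integrating $p^2$ shows $\rho(Q)\ge ca\Delta^2$.

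In case (i), $F(Q)_{22}=\frac{\Delta^2}{16}\sinh(a\Delta^2/4)\le Ca\Delta^4$, so $\kappa(Q)\ge c\Delta^{-4}$. The choice $Q=P_U$ attains this order, which gives $N\asymp(D+\ell)\Delta^{-4}$.

In case (ii), $F(Q)_{22}\le C\Delta^2$ and (4) give $\kappa(Q)\ge c(1+a/\Delta^2)$. For $Q=\operatorname{diag}(1,a)$, symmetry makes $F(Q)$ diagonal, with

$$F(Q)_{11}\ge\frac14,\qquad F(Q)_{22}\ge\frac12\Big(\int x_2x_1^2\,d\nu\Big)^2=\frac{\Delta^2}{128}.$$

So $\kappa(Q)\le C(1+a/\Delta^2)$ for these $Q$. Therefore

$$N\asymp D+\min_{0<a\le1}\Big(\frac{Da}{\Delta^2}+\frac\ell{a^2\Delta^4}\Big)\asymp D+\frac{D^{2/3}\ell^{1/3}}{\Delta^{8/3}}+\frac\ell{\Delta^4}.$$

Theorem 1 completes the proof. ∎
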